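# Inverse optimal control: difference-of-convex structure and a Hilbert–Schmidt threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Eliminating the lower level from an inverse optimal control problem with control bounds leaves a Lipschitz function of finitely many parameters. We ask whether this function is a difference of convex (DC) functions. For linear-quadratic lower level problems with Hilbert–Schmidt reduced Hessians, and for several further classes, we show that even the optimal control is pointwise DC in the parameter. No assumption on the active sets is needed. As a consequence, the gradients generated by the $\varepsilon$-relaxed optimal value reformulation converge in mean square with the sharp order $\varepsilon^{1/4}$. Both conclusions can fail under every eigenvalue bound which is not square summable. For Poisson's equation with arbitrary convex quadratic costs on $H^1_0(\Omega)$, $\Omega\subset\mathbb R^d$, they hold for all instances if and only if $d\le3$.

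## 1 How nonsmooth is inverse optimal control?

Mehlitz and Wachsmuth [9] study the reconstruction of the weights $x\in\mathbb R^n_+$ in the optimal control problem

$$
x\cdot j(y)+\tfrac\sigma2\|u\|_{L^2(\Omega)}^2\to\min_{y,u},\qquad \mathtt Ay=\mathtt Bu,\qquad u_a\le u\le u_b \tag{P(x)}
$$

by means of the bilevel program

$$
F(x,y,u)\to\min_{x,y,u},\qquad x\in X_{\rm ad},\qquad (y,u)\text{ solves (P}(x)). \tag{IOC}
$$

Since (P(x)) has a unique optimal control $\psi(x)$, problem (IOC) amounts to the minimization of a reduced objective $\Phi$ over $X_{\rm ad}$. This function can acquire a kink whenever a part of $\Omega$ enters or leaves the active set. Each such event changes the adjoint state and may trigger further ones. We want to know whether all these kinks have finite total size or, more precisely, whether $\Phi$ is DC.

For finite-dimensional controls and smooth data, the answer is positive. In this case, $\psi$ is a continuous selection of finitely many smooth maps, and such selections are DC, see [15] and, for quadratic programming, [10]. This argument counts active sets and has no counterpart in $L^2(\Omega)$.

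The function space results known to us are of first order. The map $\psi$ is locally Lipschitz continuous [9, 17], and related solution maps are Bouligand differentiable [7]. The lower level optimal value function $\varphi$ is concave with a locally Lipschitz derivative [9], and local minimizers of (IOC) are C-stationary [2, 4, 9]. In [2, 9], stationarity is derived by allowing the follower to be $\varepsilon$-optimal, and the multipliers are shown to converge along subsequences. An algorithm based on this relaxation is given in [8]. The DC methods in [16] exploit the structure of the optimal value constraint and do not address $\Phi$.

We show that the answer depends on the Hessians of the reduced costs $j_i\circ\mathtt A^{-1}\mathtt B$. Theorem 3.4 gives a pointwise DC decomposition of $\psi$, which implies that the third derivatives of $\varphi$ are finite measures. Theorem 3.6 turns this into a convergence rate for the relaxation. Theorems 4.3 and 4.4 identify the exact spectral threshold and the critical space dimension for both properties. In particular, compactness of $\mathtt B$, which is all that is assumed in [9], is not enough.

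The positive result uses the finite-dimensional inverse mapping theorem of Veselý and Zajíček [15]. Duda [3] showed that this theorem fails in $\ell^1$, and that its conclusion is stable under finite-dimensional perturbations. Our finite-rank reduction is in the spirit of the latter result. Their norm-based notion of a DC map is too strong here: already $x\mapsto\max(x-\cdot\,,0)\in L^2(0,1)$ has a derivative of infinite variation. We work with the order of $L^2(\Omega)$ instead. A linear precedent for our threshold is due to Sourour [13] and Sunder [14]: a compact operator has an absolutely bounded matrix in every orthonormal basis if and only if it is Hilbert–Schmidt.

## 2 Notation and preliminaries

Let $\Omega\subset\mathbb R^d$ be a bounded domain. We write $L^2:=L^2(\Omega)$, use $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for $L^2$-norms and inner products, and understand inequalities between functions almost everywhere. The letter $C$ denotes a generic constant, and $m$ denotes a generic nonnegative function in $L^2$. Both may change from line to line.

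A bounded operator $T$ on $L^2$ is *positive* if $v\ge0$ implies $Tv\ge0$. It *dominates* $K$ if $|Kv|\le T|v|$ for all $v$. If $T$ is positive and $\|T\|<1$, then $(I-T)^{-1}$ is positive by the Neumann series, so that

$$
v\le Tv+g\quad\Longrightarrow\quad v\le(I-T)^{-1}g. \tag{1}
$$

Following [1], we call $K$ *r-compact* if, for each $\eta>0$, there is a finite-rank operator $K_0$ such that $K-K_0$ is dominated by an operator of norm at most $\eta$. A Hilbert–Schmidt operator $K$ with kernel $k$ satisfies $|Kv|\le m\|v\|$ and is dominated by the operator with kernel $|k|$. Approximation of $k$ in $L^2(\Omega\times\Omega)$ shows that it is r-compact. Every r-compact operator is dominated by some positive operator.

Let $D$ be a bounded convex subset of a Euclidean space. A function on $D$ is *DC* if it is the difference of two Lipschitz continuous convex functions. For maps into finite-dimensional spaces, this is meant componentwise. Whenever $x\pm h\in D$, we set

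$$
\delta_hw(x):=\tfrac12\bigl(w(x+h)+w(x-h)\bigr)-w(x).
$$

Note that $\delta_h|\cdot|^2=|h|^2$.

**Definition 2.1.** A map $w\colon D\to L^2$ is *pointwise Lipschitz* if $|w(x)-w(x')|\le m|x-x'|$ for all $x,x'\in D$. It is *pointwise DC* if, in addition, there is a pointwise Lipschitz *control map* $V\colon D\to L^2$ with $|\delta_hw(x)|\le\delta_hV(x)$ whenever $x\pm h\in D$.

The last condition says that $V+w$ and $V-w$ are convex with respect to the order of $L^2$. It suffices to check it for small $|h|$, since convexity is a local property of continuous functions. We fix representatives on a countable dense subset of $D$ which is closed under midpoints and extend them by continuity. Then, for almost every $\omega$, the function $w(\cdot)(\omega)$ is a difference of two convex functions with Lipschitz modulus $m(\omega)$.

We need two elementary rules. If $\zeta$ is a smooth scalar function on the ambient space and $w$ is pointwise Lipschitz, then

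$$
|\delta_h(\zeta w)-\zeta\,\delta_hw|\le m|h|^2. \tag{2}
$$

Indeed, the difference equals $w\,\delta_h\zeta+\frac12\sum_\pm(\zeta(x\pm h)-\zeta(x))(w(x\pm h)-w(x))$. If $\gamma$ is convex and Lipschitz with modulus $M$, possibly in the pointwise sense, then every map $a$ into its domain satisfies

$$
\delta_h(\gamma\circ a)\ge\gamma(a+\delta_ha)-\gamma(a)\ge-M|\delta_ha|. \tag{3}
$$

Let $P$ be the projection onto a nonempty box $U_{\rm ad}=\{u\in L^2\mid u_a\le u\le u_b\}$ with measurable, possibly infinite bounds, and set $\Lambda(v):=|v-Pv|$. The next lemma is a version of the well-known stability of DC functions and of bounded Hessians under truncation, cf. [5, 12].

**Lemma 2.2.** Every map $w\colon D\to L^2$ satisfies $|\delta_h(P\circ w)|\le\delta_h(\Lambda\circ w)+|\delta_hw|$.

*Proof.* We have $\Lambda(v)+Pv=v+2\max(u_a-v,0)$ and $\Lambda(v)-Pv=-v+2\max(v-u_b,0)$. At each point of $\Omega$, both expressions are convex and $1$-Lipschitz in $v$. The claim follows from (3). ∎

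Finally, we recall the following result from [15, Theorem 5.2].

**Theorem 2.3.** Let $\Theta$ be a bi-Lipschitz bijection between open subsets of a finite-dimensional normed space. If $\Theta$ is locally DC, then so is $\Theta^{-1}$.

## 3 DC structure in inverse optimal control

We work in the setting of [9, Section 4].

**Assumption 3.1.** The spaces $\mathcal Y$ and $\mathcal W$ are reflexive Banach spaces, $\mathtt A\colon\mathcal Y\to\mathcal W$ is an isomorphism, and $\mathtt B\colon L^2\to\mathcal W$ is linear and compact. The map $j\colon\mathcal Y\to\mathbb R^n_+$ is of class $C^2$ with convex components, and $F$ is convex and of class $C^1$. Moreover, $\sigma>0$, $U_{\rm ad}\neq\varnothing$, and $X_{\rm ad}$ is a nonempty closed subset of a compact axis-parallel cube $X\subset\mathbb R^n_+$.

We set $\mathtt S:=\mathtt A^{-1}\mathtt B$ and

$$
J:=j\circ\mathtt S,\qquad f(x,u):=x\cdot J(u)+\tfrac\sigma2\|u\|^2,\qquad \hat F(x,u):=F(x,\mathtt Su,u).
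$$

Thus $\varphi(x)=f(x,\psi(x))$ and $\Phi(x)=\hat F(x,\psi(x))$. We regard $J_i'(u)$ as an element of $L^2$ and $J_i''(u)$ as an operator on $L^2$. The results and proofs in [9, Section 4.1] give

$$
\sigma\|\psi(x)-\psi(x')\|\le\|J'(\psi(x))\|\,|x-x'|,\qquad \varphi'=J\circ\psi. \tag{4}
$$

The optimal control and the multiplier $\lambda(x)$ of the control bounds satisfy

$$
\psi=P\circ q,\qquad\lambda=\sigma(q-\psi),\qquad q(x):=-\sigma^{-1}\sum\nolimits_ix_iJ_i'(\psi(x)). \tag{5}
$$

Throughout this section, we additionally impose the following conditions.

**Assumption 3.2.**

- (a) All operators $J_i''(u)$ are r-compact.
- (b) For each ball in $L^2$, there is a positive Hilbert–Schmidt operator $T_1$ such that $\|u-v\|T_1$ dominates $J_i''(u)-J_i''(v)$ for all $u,v$ in this ball and all $i$.
- (c) The derivative $\hat F'$ is Lipschitz on bounded sets. For each $m\in L^2$, there is $\tilde m\in L^2$ with $|\hat F'_u(x,u)|\le\tilde m$ whenever $x\in X$ and $|u|\le m$.

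For quadratic $j$, condition (b) is void, and (a) holds if the operators $J_i''$ are Hilbert–Schmidt.

**Example (Target-type objectives and optimal measuring).** Let $\mathtt S=(-\Delta)^{-1}$ with Dirichlet conditions and $j_i(y)=\|y-y_{\rm d}^i\|^2$. Then $J_i''=2\int_0^\infty t\,e^{t\Delta}\,\mathrm dt$. The integral over $(0,\tau)$ contributes a positive operator of norm at most $\tau^2$. The remainder is Hilbert–Schmidt since $e^{\tau\Delta}$ has a bounded kernel. Hence (a) holds in every dimension. For point observations of the state, $J_i''$ has finite rank. As $\mathtt S$ is positive, (c) holds for sums of $L^2$-tracking terms in $y$ and $u$ and a smooth function of $x$. This covers both examples from [9, Section 4].

**Example (Nonquadratic costs).** Let $\mathcal Y$ be a Hilbert space, let $\mathtt S$ be Hilbert–Schmidt, and let $j''$ be Lipschitz on bounded sets. Then $\mathtt Sv=\int_\Omega v\,k\,\mathrm d\omega$ for some $k\in L^2(\Omega;\mathcal Y)$, and $J_i''(u)$ has the kernel $j_i''(\mathtt Su)[k(\omega),k(\omega')]$. This yields (a) and (b).

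### 3.1 The lower level problem

On each ball in $L^2$, conditions (a) and (b) provide a single positive operator $T_2$ which dominates all $J_i''(u)$. Integration along segments gives

$$
|J_i'(u)-J_i'(v)|\le T_2|u-v|,\qquad|J_i'(u)-J_i'(v)-J_i''(v)(u-v)|\le m\|u-v\|^2. \tag{6}
$$

Consequently, if $U$ is a pointwise Lipschitz map of $x$ and possibly further variables, then so is $J_i'\circ U$, and (2) shows that

$$
\bigl|\delta_h\bigl(x_iJ_i'(U)\bigr)-x_iJ_i''(U)\,\delta_hU\bigr|\le m|h|^2. \tag{7}
$$

**Lemma 3.3.** Each $\bar x\in X$ is the center of an open ball $O$ such that $\psi$ is pointwise DC on $O\cap X$.

*Proof.* We treat a finite-rank part of the coupling in (5) as an additional parameter and eliminate this parameter at the end.

*Step 1: An auxiliary equation.* Set $\bar u:=\psi(\bar x)$ and $K:=\sigma^{-1}\sum_i\bar x_iJ_i''(\bar u)$. Choose a finite-rank operator $K_0$ such that $K-K_0$ is dominated by some $T_0$ with $\|T_0\|\le1/8$. Since $K$ is positive semidefinite, we have $\langle K_0v,v\rangle\ge-\frac18\|v\|^2$. For $x\in\mathbb R^n$, define

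$$
R(x,u):=K_0u-\sigma^{-1}\sum\nolimits_ix_iJ_i'(u).
$$

If $|x-\bar x|\le r$ and $\|u-\bar u\|\le r\le1$, then $R'_u(x,u)$ is dominated by $T:=T_0+Cr(T_1+T_2)$. We fix $r>0$ such that $\|T\|\le1/4$.

Let $Z$ be the range of $K_0$, and note that $|z|\le m\|z\|$ on $Z$. Let $W\subset\mathbb R^n\times Z$ be a sufficiently small open ball around $\bar a:=(\bar x,K_0\bar u)$. For $a=(x,z)\in W$, the map $u\mapsto P(R(x,u)-z)$ is a contraction of the closed $r$-ball around $\bar u$ into itself. We denote its fixed point by $U(a)$ and set $N(a):=R(x,U(a))-z$. Then $U=P\circ N$ and $U(\bar a)=\bar u$.

For $a,a'\in W$, we have

$$
\begin{aligned}
|U(a)-U(a')|&\le|N(a)-N(a')|\\
&\le T|U(a)-U(a')|+\sigma^{-1}\sum\nolimits_i|x_i-x_i'|\,|J_i'(U(a'))|+|z-z'|.
\end{aligned}
$$

Taking $a'=\bar a$ and using (1), we find $|U|\le m$ on $W$. By (6), $|J_i'(U)|\le m$ follows. Applying (1) for arbitrary $a'$ now shows that $U$ and $N$ are pointwise Lipschitz.

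*Step 2: The map $U$ is pointwise DC.* From (7), we obtain $|\delta_hN|\le T|\delta_hU|+m|h|^2$. Lemma 2.2 gives

$$
|\delta_hU|\le T|\delta_hU|+\delta_h\bigl(\Lambda\circ N+m|\cdot|^2\bigr).
$$

By (1), $V_0:=(I-T)^{-1}(\Lambda\circ N+m|\cdot|^2)$ is a control map for $U$.

*Step 3: Elimination of $z$.* Define $\Xi\colon W\to Z$ by $\Xi(x,z):=z-K_0U(x,z)$. This map is DC, because $|\delta_h\langle g,U\rangle|\le\delta_h\langle|g|,V_0\rangle$ for every $g\in L^2$.

For $(x,z),(x,z')\in W$, put $v:=U(x,z)-U(x,z')$ and $e:=\Xi(x,z)-\Xi(x,z')$, so that $z-z'=e+K_0v$. Firm nonexpansiveness of $P$ yields

$$
\|v\|^2\le\langle N(x,z)-N(x,z'),v\rangle\le\tfrac14\|v\|^2-\langle K_0v+e,v\rangle\le\tfrac38\|v\|^2+\|e\|\|v\|.
$$

Hence $\|v\|\le2\|e\|$ and $\|z-z'\|\le(1+2\|K_0\|)\|e\|$. Therefore $\Theta(x,z):=(x,\Xi(x,z))$ is bi-Lipschitz on $W$. Its image is open by invariance of domain and contains $(\bar x,0)$. By Theorem 2.3, the map $a(x):=\Theta^{-1}(x,0)$ is DC on a ball $O$ around $\bar x$. Summing the convex parts of its components, we get a Lipschitz convex function $c$ with $|\delta_ha|\le\delta_hc$.

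Shrink $O$ so that $(x,K_0\psi(x))\in W$ and $\|\psi(x)-\bar u\|\le r$ for $x\in O\cap X$. For these $x$, (5) and uniqueness of the fixed point give $U(x,K_0\psi(x))=\psi(x)$. Thus $a(x)=(x,K_0\psi(x))$ and $\psi=U\circ a$. Applying (3) to the convex maps $V_0\pm U$, we obtain

$$
\delta_h(V_0\circ a\pm\psi)\ge-m\,\delta_hc.
$$

Hence $V_0\circ a+mc$ is a control map for $\psi$. ∎

**Theorem 3.4.** The maps $\psi$, $q$, and $\lambda$ are pointwise DC on $X$. The reduced objective $\Phi$ and the derivative $\varphi'$ of the optimal value function are DC on $X$.

*Proof.* Cover $X$ by finitely many balls $O_k$ from Lemma 3.3, with control maps $V_k$. In particular, $\psi$ is pointwise Lipschitz on $X$ and $|\psi|\le m$. Choose nonnegative $\zeta_k\in C_c^\infty(O_k)$ with $\sum_k\zeta_k=1$ on $X$. By (2), there is $m$ such that $V:=\sum_k\zeta_kV_k+m|\cdot|^2$ satisfies

$$
\delta_hV\ge\sum\nolimits_k\zeta_k\,\delta_hV_k\ge|\delta_h\psi|
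$$

for all small $|h|$. Thus $\psi$ is pointwise DC. By (7), $|\delta_hq|\le C\,T_2\,\delta_hV+m|h|^2$, which proves the claim for $q$ and $\lambda$.

Taylor's formula and condition (c) yield

$$
|\delta_h\Phi|\le|\langle\hat F'_u(x,\psi(x)),\delta_h\psi\rangle|+C|h|^2\le\delta_h\bigl(\langle\tilde m,V\rangle+C|\cdot|^2\bigr),
$$

so $\Phi$ is DC. By (6), the same argument applies to $J_i\circ\psi=\partial_i\varphi$. ∎

In particular, the second distributional derivatives of $\Phi$ and the third ones of $\varphi$ are finite measures on the interior of $X$. By Alexandrov's theorem, see [11, Theorem 13.51], $\Phi$ has a second-order Taylor expansion almost everywhere.

### 3.2 The relaxed optimal value reformulation

In this subsection, we assume $u_a,u_b\in L^2$ and $\varepsilon\in(0,1]$. The relaxed problem from [9, Section 4.2] consists in minimizing

$$
\Phi_\varepsilon(x):=\min\{\hat F(x,u)\mid u\in U_{\rm ad},\ f(x,u)-\varphi(x)\le\varepsilon\}
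$$

over $X_{\rm ad}$. The problem defining $\Phi_\varepsilon(x)$ is convex, its feasible set is weakly compact, and $\psi(x)$ is a Slater point. Hence its Lagrangian

$$
L(x,u,\alpha):=\hat F(x,u)+\alpha\bigl(f(x,u)-\varphi(x)-\varepsilon\bigr)
$$

has a saddle point $(u_\varepsilon,\alpha)$ in $U_{\rm ad}\times[0,\infty)$. The vector

$$
L'_x(x,u_\varepsilon,\alpha)=\hat F'_x(x,u_\varepsilon)+\alpha\bigl(J(u_\varepsilon)-J(\psi(x))\bigr)
$$

is the gradient which appears in the KKT system of the relaxed problem. Below, $C$ and $m$ do not depend on $x$, on $\varepsilon$, or on the saddle point.

**Lemma 3.5.** There are functions $e_\varepsilon$ with $\int_Xe_\varepsilon^2\,\mathrm dx\le C\sqrt\varepsilon$ such that, for almost every $x\in X$, all saddle points satisfy $|L'_x(x,u_\varepsilon,\alpha)-\Phi'(x)|\le e_\varepsilon(x)$.

*Proof.* We omit the argument $x$ of $\psi$, $q$, and $\lambda$. The function $\lambda_\varepsilon:=-L'_u(x,u_\varepsilon,\alpha)$ is normal to $U_{\rm ad}$ at $u_\varepsilon$. As in [9, Section 4.3], we consider

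$$
v:=u_\varepsilon-\psi,\qquad w:=\alpha v,\qquad\xi:=\lambda_\varepsilon-\alpha\lambda.
$$

Strong convexity gives $\|v\|\le\sqrt{2\varepsilon/\sigma}$. From $\lambda_\varepsilon v\ge0$ and $\lambda v\le0$, we get

$$
\xi v\ge|\lambda|\,|w|,\qquad\xi w\ge0. \tag{8}
$$

Subtracting $\alpha$ times the lower level optimality condition from the relaxed one yields

$$
\hat F'_u(x,u_\varepsilon)+\sigma w+\tilde Kw+\xi=0,\qquad\tilde K:=\int_0^1\sum\nolimits_kx_kJ_k''(\psi+sv)\,\mathrm ds. \tag{9}
$$

Testing with $w$ shows $\|w\|\le C$. Apply (a) at the origin and (b) on a ball containing $0$ and $U_{\rm ad}$. This gives a fixed positive operator $T$ with $\|T\|\le\sigma/2$ and $|\tilde Kw|\le T|w|+m\|w\|$. By (8), (9), and (c), we have $\sigma|w|+|\xi|\le T|w|+m$. Thus (1) provides a fixed function $m_0\in L^2$, $m_0\ge1$, with

$$
\sigma|w|+|\xi|\le m_0. \tag{10}
$$

Let $\chi$ be the characteristic function of $\{u_a<q<u_b\}$. By the chain rule for truncations of Lipschitz functions, we have

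$$
\partial_i\psi=\chi\,\partial_iq,\qquad\partial_i\lambda=\sigma(1-\chi)\,\partial_iq
$$

almost everywhere on $X\times\Omega$. For almost every $x$, these are also derivatives in $L^2$, by Fubini's theorem and dominated convergence. With $H:=f''_{uu}(x,\psi)$, differentiation of $f'_u(x,\psi)+\lambda=0$ gives

$$
J_i'(\psi)+H\partial_i\psi+\partial_i\lambda=0.
$$

Moreover, (9) and Taylor's formula yield

$$
\|\hat F'_u(x,\psi)+Hw+\xi\|\le C\sqrt\varepsilon,\qquad\bigl|\alpha\bigl(J_i(u_\varepsilon)-J_i(\psi)\bigr)-\langle J_i'(\psi),w\rangle\bigr|\le C\sqrt\varepsilon.
$$

We combine these relations with the symmetry of $H$ and with $\partial_i\Phi=\hat F'_{x_i}(x,\psi)+\langle\hat F'_u(x,\psi),\partial_i\psi\rangle$. The result is

$$
\bigl|L'_{x_i}(x,u_\varepsilon,\alpha)-\partial_i\Phi-\langle\rho,\partial_iq\rangle\bigr|\le C\sqrt\varepsilon,\qquad\rho:=\chi\xi-\sigma(1-\chi)w. \tag{11}
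$$

Set $\kappa:=\min(|q-u_a|,|q-u_b|)$. Where $\chi=1$ and $\xi\neq0$, the control $u_\varepsilon$ lies on a bound, so $\kappa\le|v|$. Where $\chi=0$, we have $|\lambda|=\sigma\kappa$, so (8) gives $\sigma\kappa|w|\le|\xi||v|$. Together with (10), this shows $|\rho|\le m_0$ and $\kappa|\rho|\le m_0|v|$. Distinguishing whether or not $\kappa\le m_0\sqrt\varepsilon$, we find

$$
|\rho|\le\bigl(m_0+|v|/\sqrt\varepsilon\bigr)\min\bigl(1,m_0\sqrt\varepsilon/\kappa\bigr).
$$

The first factor is bounded in $L^2$. By (11) and the Cauchy–Schwarz inequality, the asserted pointwise estimate holds with

$$
e_\varepsilon(x)^2:=C\varepsilon+C\sum\nolimits_i\int_\Omega|\partial_iq|^2\min\bigl(1,m_0^2\varepsilon/\kappa^2\bigr)\,\mathrm d\omega.
$$

It remains to integrate over $X$. Fix $\omega$, and let $p$ be the restriction of $q(\cdot)(\omega)$ to a segment in $X$ parallel to the $i$-th axis. By Theorem 3.4, $|p'|\le2m(\omega)$, and $p'$ has variation at most $4m(\omega)$. The function

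$$
\gamma(s):=\min\bigl(1,\ m_0(\omega)^2\varepsilon/\operatorname{dist}(s,\{u_a(\omega),u_b(\omega)\})^2\bigr)
$$

has a primitive $\Gamma$ with $0\le\Gamma\le8m_0(\omega)\sqrt\varepsilon$. Integration by parts gives

$$
\int|p'|^2\gamma(p)=\int p'\,(\Gamma\circ p)'\le64\,m(\omega)\,m_0(\omega)\sqrt\varepsilon.
$$

Integrating over $\omega$ and the remaining coordinates of $x$ completes the proof. ∎

**Theorem 3.6.** Each function $\Phi_\varepsilon$ is Lipschitz continuous on $X$, and

$$
\|\Phi_\varepsilon'-\Phi'\|_{L^2(X)}\le C\varepsilon^{1/4}\qquad\text{for all }\varepsilon\in(0,1]. \tag{12}
$$

*Proof.* Inserting $\psi(x)$ into the Lagrangian shows $\alpha\varepsilon\le\Phi(x)-\Phi_\varepsilon(x)\le C$ for every multiplier $\alpha$. If $u_\varepsilon$ is optimal at $x$ and $\alpha'$ is a multiplier at $x'$, then

$$
\Phi_\varepsilon(x')-\Phi_\varepsilon(x)\le L(x',u_\varepsilon,\alpha')-L(x,u_\varepsilon,\alpha').
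$$

This proves Lipschitz continuity.

Let $x$ be an interior point of differentiability, and let $x'$ approach $x$ from the positive or negative $i$-th coordinate direction. Along a subsequence, $\alpha'$ converges to some $\alpha_\pm$. The inequalities $\Phi_\varepsilon(x')\le L(x',u,\alpha')$, $u\in U_{\rm ad}$, pass to the limit, so $\alpha_\pm$ is a multiplier at $x$. We obtain $\pm\partial_i\Phi_\varepsilon(x)\le\pm L'_{x_i}(x,u_\varepsilon,\alpha_\pm)$. Lemma 3.5 now gives $|\partial_i\Phi_\varepsilon-\partial_i\Phi|\le e_\varepsilon$ almost everywhere. ∎

**Example (The exponent is sharp).** Take $\Omega=(0,1)$, $X=[0,2]$, $\sigma=1$, $u_a=1$, $u_b=2$, $J(u)=\frac12(\int_\Omega u-2)^2$, and $\hat F(x,u)=\int_\Omega u$. Then $\Phi(x)=\max(1,2x/(1+x))$. For $x\ge1$, we have $f(x,1)-\varphi(x)=(x-1)^2/(2+2x)$. On $(1,1+\sqrt\varepsilon)$, this gives $\Phi_\varepsilon\equiv1$, whereas $\Phi'\ge2/9$. The left-hand side of (12) is therefore at least $\frac29\varepsilon^{1/4}$.

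## 4 The Hilbert–Schmidt threshold

We now drop conditions (a) and (b). An instance of (IOC) which satisfies Assumption 3.1 is called *linear-quadratic* if $j$ is quadratic, $u_a,u_b\in L^2$, and condition (c) holds.

### 4.1 Construction of counterexamples

Fix three translates $Q_1,Q_2,Q_3$ of an open cube $Q$ whose closures are disjoint subsets of $\Omega$. We identify the restrictions of $u\in L^2$ to these cubes with $u_1,u_2,u_3\in L^2(Q)$ and set

$$
\mathtt Du:=u_1-u_2-u_3,\qquad b:=\chi_{Q_1\cup Q_2}.
$$

The $2^{dl}$ cubes obtained by bisecting $Q$ in each direction $l$ times are called dyadic cubes of level $l$.

**Definition 4.1.** Let $G$ be a compact, self-adjoint, positive semidefinite operator on $L^2(Q)$ with $G1=0$. We call $G$ *rough* if there are $c>0$, an infinite set $\mathcal L\subset\mathbb N$, and numbers $a_l>0$ with $2^{dl}a_l\to\infty$ along $\mathcal L$ such that

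$$
\|G\chi_E\|_{L^1(Q)}\ge c\,a_l,\qquad\|G\chi_E\|\le a_l
$$

for all dyadic cubes $E$ of level $l\in\mathcal L$.

In the next construction, the controls on $Q_1$ and $Q_2$ produce a short pulse on one dyadic cube after another as $x$ increases. The operator $G$ transmits each pulse to $Q_3$, where the lower bound removes its negative part.

**Lemma 4.2.** Let $G$ be rough, and let $n=1$, $\sigma=1$, $X=[0,3]$, and $\hat F(x,u)=\int_{Q_3}u$. There are bounded functions $u_a\le u_b$ vanishing outside $Q_1\cup Q_2\cup Q_3$ and a function $g\in L^\infty(Q)$ with the following property. If $\eta>0$ is sufficiently small and

$$
J(u)=\tfrac\eta2\|G^{1/2}(\mathtt Du+g)\|^2+\tfrac\eta2\bigl(\langle b,u\rangle-1/\eta\bigr)^2\qquad\text{for all }u\in U_{\rm ad}, \tag{13}
$$

then:

1. There is a set of positive measure at whose points $\Phi$ has no second-order Taylor expansion. In particular, $\Phi$ is not a difference of convex functions.
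2. We have $\limsup_{\varepsilon\downarrow0}\varepsilon^{-1/4}\|\Phi_\varepsilon'-\Phi'\|_{L^2(X)}=\infty$.

*Proof.* The maps $\psi$, $\Phi$, and $\Phi_\varepsilon$ only depend on the restriction of $J$ to $U_{\rm ad}$. We may thus assume that (13) holds on all of $L^2$.

*Step 1: The data.* Slice $Q$ along the first coordinate into consecutive slabs of relative width $2^{-k}$, $k\ge1$. For $l_k\in\mathcal L$ with $l_k\ge k$, the $k$-th slab consists of $N_k:=2^{dl_k-k}$ dyadic cubes of level $l_k$. We call them cubes of generation $k$. Choose the levels so large that

$$
N_ka_{l_k}\ge4^k,\qquad N_{k+1}\ge2^{k+1}N_k.
$$

Put $\theta_k:=2^{-k-2}/N_k$ and $\rho_k:=\theta_ka_{l_k}$. Since $c\,a_l\le\|G\chi_E\|_{L^1(Q)}\le C$, we have $\rho_k\to0$.

For $k=1,2,\dots$, divide $[1,2]$ into $N_k$ equal cells and match them with the cubes of generation $k$. Call a cell *free* if it is not contained in an interval chosen in an earlier generation. For each free cell, with associated cube $E$, choose its initial subinterval of length $2\theta_k$ and denote it by

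$$
I_E=[t_E-\theta_k,\,t_E+\theta_k].
$$

Each chosen interval is a union of cells of every later generation, so the chosen intervals have disjoint interiors. Their total length is at most $\sum_k2^{-k-1}=1/2$. Hence at least $N_k/2$ cells of generation $k$ are free. Moreover, the set $M:=[1,2]\setminus\bigcup_EI_E$ has measure at least $1/2$, and each of its points lies in a free cell of every generation.

On each cube $E$ of generation $k$ which belongs to a free cell, we prescribe

$$
t_E-\theta_k\le u_1\le t_E,\qquad t_E\le u_2\le t_E+\theta_k,\qquad g=\theta_k.
$$

On the rest of $Q$, we prescribe $u_1=u_2=g=0$. Finally, we require $0\le u_3\le1$.

For $t\in\mathbb R$, let $\tau(t):=\mathtt DP(tb)+g$. This function equals $\max(\theta_k-|t-t_E|,0)$ on each of the above cubes and vanishes elsewhere. Thus $\tau(t)=0$ for $t\in M$. For $t\in I_E$, we have $\tau(t)=s\chi_E$ with $0\le s\le\theta_k$, where $s=0$ at the endpoints and $s=\theta_k$ at $t_E$.

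*Step 2: The optimal control.* Define

$$
t(x):=x\bigl(1-\eta\langle b,\psi(x)\rangle\bigr),\qquad z(x):=\eta x\,G(\mathtt D\psi(x)+g).
$$

By (5), the restrictions of $q$ to the three cubes are $t-z$, $t+z$, and $z$.

The derivative $J'$ is bounded on $U_{\rm ad}$ uniformly for $\eta\le1$. By (4), we get $|t'-1|\le1/4$ almost everywhere for small $\eta$. Since $t(0)=0$, the inverse $t^{-1}$ maps $[1,2]$ into $(1/2,3)$. It is bi-Lipschitz with Lipschitz modulus at most $2$.

Pointwise nonexpansiveness of $P$ gives $|\mathtt D\psi+g-\tau(t)|\le3|z|$, and hence $\|z-\eta xG\tau(t)\|\le9\eta\|G\|\|z\|$. For $\eta\|G\|\le1/18$, it follows that

$$
\|z\|\le6\eta\|G\tau(t)\|,\qquad\|z-\eta xG\tau(t)\|\le C\eta^2\|G\tau(t)\|. \tag{14}
$$

We have $\Phi=\int_Q\min(\max(z,0),1)\ge0$, and (14) shows that $\Phi(x)=0$ whenever $\tau(t(x))=0$.

Since $G1=0$, the function $z$ has mean zero. Therefore $\Phi\ge\frac12\|z\|_{L^1(Q)}-\|z\|^2$. For $E$ of generation $k$, roughness and (14) yield

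$$
\Phi(t^{-1}(t_E))\ge\tfrac14c\eta\rho_k-C\eta^2\rho_k\ge c_1\rho_k,\qquad c_1:=c\eta/8, \tag{15}
$$

provided $\eta$ is small enough. The required smallness does not depend on $k$.

*Step 3: The first assertion.* The set $t^{-1}(M)$ has positive measure. Each of its points $x$ is an interior minimizer of $\Phi$ with value $0$. A second-order expansion at $x$ would thus imply $\Phi(x')\le C|x'-x|^2$ near $x$. However, by (15), there are points $x_k$ with

$$
|x_k-x|\le2/N_k,\qquad\Phi(x_k)\ge c_1\rho_k\ge c_12^{k-2}/N_k^2.
$$

Hence no such expansion exists. By Alexandrov's theorem, $\Phi$ is not a difference of convex functions.

*Step 4: The second assertion.* Let $t(x)\in I_E$ with $E$ of generation $k$, and let $u:=\psi(x)$. Replacing $u_3$ by $0$ gives a control $\tilde u\in U_{\rm ad}$. Since $f$ is quadratic in $u$, $|u_3|\le|z|$, and $\eta x\|G\|\le1$, we have

$$
f(x,\tilde u)-\varphi(x)=\langle z,u_3\rangle-\tfrac12\|u_3\|^2+\tfrac{\eta x}2\langle Gu_3,u_3\rangle\le\|z\|^2.
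$$

By (14), this is at most $\varepsilon_k:=\rho_k^2$ if $\eta\le1/6$. As $\hat F\ge0$ on $U_{\rm ad}$ and $\hat F(x,\tilde u)=0$, the function $\Phi_{\varepsilon_k}$ vanishes on $t^{-1}(I_E)$.

On the same interval, $\Phi$ rises from $0$ to at least $c_1\rho_k$ within a distance of $2\theta_k$. The Cauchy–Schwarz inequality and summation over the free cells of generation $k$ give

$$
\|\Phi'_{\varepsilon_k}-\Phi'\|_{L^2(X)}^2\ge\frac{N_k}2\cdot\frac{c_1^2\rho_k^2}{2\theta_k}\ge c_1^2\,4^{k-1}\sqrt{\varepsilon_k}.
$$

Since $\varepsilon_k\to0$, the proof is complete. ∎

### 4.2 The critical spectrum and the critical dimension

We first determine exactly which eigenvalue bounds guarantee the conclusions of Section 3.

**Theorem 4.3.** Let $s_1\ge s_2\ge\dots>0$ be a null sequence. Consider all linear-quadratic instances in which, for all $i$ and $k$, the $k$-th largest eigenvalue of $J_i''$ is at most $s_k$. The following statements are equivalent.

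1. We have $\sum_ks_k^2<\infty$.
2. In each of these instances, $\Phi$ is DC.
3. In each of these instances, (12) holds with some constant $C$.

*Proof.* If the first statement holds, then all $J_i''$ are Hilbert–Schmidt, and Theorems 3.4 and 3.6 apply.

Now let $\sum_ks_k^2=\infty$. Let $r_1,r_2,\dots$ be the Rademacher functions of the first coordinate on $Q$, normalized in $L^2(Q)$, and set

$$
Gv:=\sum\nolimits_{k\ge1}s_{k+1}\langle r_k,v\rangle\,r_k.
$$

For a dyadic cube $E$ of level $l$, we have $|\langle r_k,\chi_E\rangle|=2^{-dl}|Q|^{1/2}$ for $k\le l$ and $\langle r_k,\chi_E\rangle=0$ for $k>l$. Hence

$$
a_l:=\|G\chi_E\|=2^{-dl}|Q|^{1/2}\Bigl(\sum\nolimits_{k\le l}s_{k+1}^2\Bigr)^{1/2}.
$$

Khintchine's inequality gives $\|G\chi_E\|_{L^1(Q)}\ge c\,a_l$. Thus $G$ is rough.

To realize (13), take $\mathcal Y=\mathcal W=L^2(Q)\times\mathbb R$, $\mathtt A=I$, and

$$
\mathtt Bu:=(G^{1/2}\mathtt Du,\langle b,u\rangle),\qquad j(y):=\tfrac\eta2\|y-(-G^{1/2}g,1/\eta)\|_{\mathcal Y}^2.
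$$

Since $\mathtt D\mathtt D^\star=3I$ and $\mathtt Db=0$, the nonzero eigenvalues of $J''$ are $2\eta|Q|$ and $3\eta s_k$, $k\ge2$. For small $\eta$, they obey the required bounds. By Lemma 4.2, the second and third statements fail. ∎

The same failure occurs for the most common state equation.

**Theorem 4.4.** Let $\mathcal Y=H^1_0(\Omega)$, $\mathcal W=H^{-1}(\Omega)$, and $\mathtt A=-\Delta$, and let $\mathtt B$ be the embedding of $L^2$ into $H^{-1}(\Omega)$.

1. If $d\le3$, then $\Phi$ is DC and (12) holds in every linear-quadratic instance.
2. If $d\ge4$, then both properties fail in some linear-quadratic instance with $n=1$, bounded control bounds, and linear $F$.

*Proof.* We equip $H^1_0(\Omega)$ with the gradient norm. The singular values of $\mathtt B$ are then $\mu_k^{-1/2}$, where the Dirichlet eigenvalues satisfy $\mu_k\ge ck^{2/d}$. For $d\le3$, the operator $\mathtt B$ thus belongs to the Schatten class of order $4$. Consequently, $J_i''=\mathtt S^\star j_i''\mathtt S$ is Hilbert–Schmidt, and the first statement follows from Section 3.

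For $d\ge4$, we use the classical device of random signs in a Fourier series, see [6]. Regard $Q$ as a torus. Let $\mathbb K\subset\mathbb Z^d\setminus\{0\}$ contain exactly one element of each pair $\pm k$, and let $\Pi_k$ be the orthogonal projection onto the sine and cosine of frequency $k$. For signs $\epsilon_k\in\{-1,1\}$, define

$$
G:=\sum\nolimits_{k\in\mathbb K}(1+\epsilon_k)|k|^{-2}\Pi_k.
$$

This operator is compact, self-adjoint, positive semidefinite, and translation invariant, and $G1=0$. Moreover, $G^{1/2}$ is bounded from $L^2(Q)$ to $H^1(Q)$.

For a dyadic cube $E$ of level $l$, put

$$
v_k:=|k|^{-2}\Pi_k\chi_E,\qquad a_l:=2\Bigl(\sum\nolimits_k\|v_k\|^2\Bigr)^{1/2}.
$$

Then $\|G\chi_E\|\le a_l$. Neither $a_l$ nor $\|G\chi_E\|_{L^1(Q)}$ depends on the position of $E$. Since $\sin s\ge2s/\pi$ on $[0,\pi/2]$, the Fourier coefficients of $\chi_E$ satisfy $\|\Pi_k\chi_E\|\ge c\,2^{-dl}$ for $|k|_\infty\le2^{l-1}$. The series $\sum_k|k|^{-4}$ diverges for $d\ge4$, so $2^{dl}a_l\to\infty$.

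Choose the signs independently and uniformly. We use their symmetry, Khintchine's inequality, and Minkowski's inequality, in this order, to obtain

$$
\begin{aligned}
\mathbb E\|G\chi_E\|_{L^1(Q)}&\ge\mathbb E\Bigl\|\sum\nolimits_k\epsilon_kv_k\Bigr\|_{L^1(Q)}\ge c\int_Q\Bigl(\sum\nolimits_kv_k^2\Bigr)^{1/2}\\
&\ge c\Bigl(\sum\nolimits_k\|v_k\|_{L^1(Q)}^2\Bigr)^{1/2}=c_2\,a_l.
\end{aligned}
$$

The last step holds because all nonzero sinusoids on $Q$ have the same ratio of $L^1$- and $L^2$-norms. The random variables $\|G\chi_E\|_{L^1(Q)}/a_l$ are bounded by $|Q|^{1/2}$. By Fatou's lemma, their upper limit as $l\to\infty$ has expectation at least $c_2>0$. Hence $G$ is rough for some choice of signs.

It remains to realize (13) on $H^1_0(\Omega)$. By extension and cut-off, there is a bounded linear operator $\mathtt E\colon H^1(Q)\to H^1_0(\Omega)$ such that $\mathtt Ev$ has the restrictions $v,-v,-v$ to $Q_1,Q_2,Q_3$. Choose $\tilde b\in C_c^\infty(\Omega)$ which agrees with $b$ on these cubes, and define

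$$
j(y):=\tfrac\eta2\bigl\|(\mathtt EG^{1/2})^\star(-\Delta y)+G^{1/2}g\bigr\|^2+\tfrac\eta2\Bigl(\int_\Omega\nabla y\cdot\nabla\tilde b\,\mathrm d\omega-1/\eta\Bigr)^2.
$$

This is a nonnegative, continuous, convex quadratic functional on $H^1_0(\Omega)$. Each $u\in U_{\rm ad}$ vanishes outside the three cubes, so $(\mathtt EG^{1/2})^\star\mathtt Bu=G^{1/2}\mathtt Du$ and $\langle\tilde b,u\rangle=\langle b,u\rangle$. Thus (13) holds, and Lemma 4.2 completes the proof. ∎

**Remark 4.5.** The counterexample of Theorem 4.4 also affects the optimal value function. On lower level feasible points, $\int_{Q_3}u$ coincides with a continuous linear functional $\ell(y)$ of the state. Adding the cost $j_2(y):=(1+\ell(y))^2$ gives $\partial_2\varphi(x,0)=(1+\Phi(x))^2$, so $\varphi'$ is not DC.

Theorems 4.3 and 4.4 concern whole classes of instances. An individual Hessian may be r-compact without being Hilbert–Schmidt, as the first example in Section 3 shows for large $d$. For nonquadratic costs, we do not know whether condition (b) can be replaced by Lipschitz continuity of $J_i''$ in the Hilbert–Schmidt norm.
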